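# The Sample Complexity of Kernel Threshold Algorithms for Separable Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most kernel algorithms for ordinal regression learn one real-valued score and cut it with thresholds. We ask how many examples they need when there is no noise and each of the $r-1$ questions "is the label larger than $j$?" is answered by a halfspace with margin $\gamma$. Separate linear classifiers reach constant error with $O(\gamma^{-2})$ examples. For fixed $r\ge3$ and small $\gamma$, we show that the worst-case cost of a thresholded kernel score is governed by the exponent
$$\alpha_r=1-2^{-\lfloor (r-1)/2\rfloor}.$$
We construct one such distribution, on a sphere of dimension $O(\gamma^{-5})$, on which with high probability every kernel expansion over $\exp(\gamma^{-\alpha_r(1-45r\varepsilon)}/C)$ training points has error above $\varepsilon$, for each $\varepsilon\le1/(90r)$. This holds for all isotropic kernels, including the Gaussian and polynomial kernels, and for all coefficients and thresholds. No norm or margin is required of the learned rule. Conversely, the algorithm of Chu & Keerthi with one fixed isotropic kernel needs only $\exp(O(\gamma^{-\alpha_r}\log(1/\gamma)))/\varepsilon^2$ examples. For that algorithm we prove a lower bound of the same form, in very high dimension, for every kernel bounded by 1 and every regularization parameter.

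## 1 Introduction

In ordinal regression one predicts a label from an ordered set $[r]=\{1,\dots,r\}$. Agarwal [1] began a systematic study of how well algorithms for this problem generalize, and asked at what rate they converge to an optimal rule. Her study covered algorithms that round a regression estimate, and algorithms that learn a score together with $r-1$ thresholds, in particular that of Chu & Keerthi [2]. An alternative to both is to train one binary classifier for each cut of the label scale.

A single linear score can only produce parallel decision boundaries. The usual remedy is a kernel, since boundaries that are parallel in feature space need not be parallel in the input space. In this paper we determine what the remedy costs. We take the simplest setting in which it is needed: the labels are noiseless and every cut is linearly separable with a margin, but the separating hyperplanes need not be parallel.

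### 1.1 Previous Results

Kernel threshold algorithms include those of Herbrich et al. [3], Crammer & Singer [4], Shashua & Levin [5] and Chu & Keerthi [2]. The reduction to binary problems appears in Frank & Hall [6]. The bounds in [1] control the expected error by an empirical loss and a complexity term. They do not say how large the complexity term must be if the empirical loss is to be small.

Pedregosa et al. [7] characterized the Fisher consistency of the standard surrogate losses, mainly for unrestricted vector-valued scores. Yamasaki & Tanaka [8] studied the approximation error of a single score on noisy data. Pezeshkpour et al. [9] studied how thresholds affect the rank of ordinal matrices.

Lower bounds for kernel methods are of two main kinds. The first bounds the dimension or margin of an embedding that represents a class exactly [10]. The second applies to every predictor in the span of the training points, but for losses such as the squared loss [11, 12]. Kamath et al. [12] point out that carrying their approach over to the 0/1 loss, for arbitrary feature maps, would settle an open problem in circuit complexity.

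Closest to our work is that of Daniely, Linial & Shalev-Shwartz [13] on agnostic learning of binary halfspaces with a margin. They prove lower bounds, exponential in some regimes, for kernel learners that nearly minimize the expected value of a convex surrogate loss. We follow them in reducing to a function of one variable that cannot change quickly across the margin. Our main lower bound differs in that the data are noiseless and nothing is assumed about the loss or the optimization.

Our upper bounds use the kernel of Shalev-Shwartz, Shamir & Sridharan [14]. They rely on one-sided approximation, in the spirit of Klivans & Servedio [15], through a function of the kind used in Kaiser's window [16]. Placing several halfspaces on separate coordinates to obstruct a single polynomial is familiar from work on intersections of halfspaces [17].

### 1.2 Our Results

We fix $r\ge3$, take $\gamma$ small, and describe the setting in Section 2. We first show that the Chu–Keerthi algorithm, with one fixed kernel, reaches error $\varepsilon$ from $\exp(O(\gamma^{-\alpha_r}\log(1/\gamma)))/\varepsilon^2$ examples (Section 3). We then prove an inequality for analytic functions that produces the same exponent from below (Section 4).

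Our main result is Theorem 2 (Section 5). It gives a single distribution, in dimension $O(\gamma^{-5})$, on which $\exp(\gamma^{-\alpha_r(1-45r\varepsilon)}/C)$ training points do not suffice for error $\varepsilon\le 1/(90r)$. It applies to every learner whose score is an expansion in isotropic kernels centred at training points. The learner may choose the kernels, coefficients and thresholds after seeing the data, and even with knowledge of the distribution. The key step shows that predicting one interior label on most of its points already bounds the high-degree part of every term of the expansion. For $r\ge5$, the same method shows that rounding in place of learned thresholds has exponent $1$.

Finally, we drop isotropy for the Chu–Keerthi algorithm and prove a lower bound for every kernel bounded by 1 and every regularization parameter (Section 6). There the hard distribution depends on the kernel, the parameter and the sample size, and its dimension is very large.

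The exponent equals $1/2$ for three or four labels, $3/4$ for five or six, and $7/8$ for seven or eight. It arises because a score with learned thresholds can make room for its own oscillations, by giving the outer labels much wider intervals than the inner ones. Each further pair of labels halves what this saves in the exponent.

## 2 The Ordinal Regression Problem

Let $X$ be the unit ball of $\ell_2$, with $\mathbb R^d$ viewed as a subspace. For $y\in[r]$ and $j\in[r-1]$, put $y^j=+1$ if $j<y$ and $y^j=-1$ otherwise. A score $f$ and thresholds $-\infty=b^0<b^1\le\dots\le b^{r-1}<b^r=\infty$ define the rule
$$g_{f,b}(x)=\min\{j: f(x)<b^j\}.$$
*Rounding* is the choice $b^j=j+\frac12$. The error of a rule $g$ is $L_{\mathcal D}(g)=\mathbf E_{(x,y)\sim\mathcal D}|g(x)-y|$. It is at least the probability of a wrong label. For $g_{f,b}$ it equals the sum of the errors of the $r-1$ binary classifiers $f-b^j$.

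Throughout, $r\ge3$ is fixed, $q=\lfloor(r-1)/2\rfloor$, and $\alpha_r=1-2^{-q}$. The letter $C$ denotes constants that depend only on $r$. **In all statements, $\gamma$ is smaller than a constant depending only on $r$.**

**Definition 1 (Separability).** A distribution $\mathcal D$ on $X\times[r]$ is *$\gamma$-separable* if there are $w_j\in X$ and $\beta_j\in[-1,1]$ such that, almost surely, $y^j(\langle w_j,x\rangle-\beta_j)\ge\gamma$ for all $j\in[r-1]$.

**Definition 2 (Kernel machine).** An *isotropic kernel* is a kernel $\kappa(\langle x,x'\rangle)$, where $\kappa$ is a power series with nonnegative coefficients that converges at $1$. A *kernel machine* with centres $x_1,\dots,x_m$ is a function
$$f(x)=a_0+\sum_{i=1}^m a_i\,\kappa_i(\langle x_i,x\rangle),$$
with arbitrary real $a_i$ and arbitrary isotropic kernels $\kappa_i$.

By Schoenberg's theorem [18], the isotropic kernels are exactly the continuous rotation-invariant positive semidefinite kernels on the unit sphere of $\ell_2$. On that sphere they include the polynomial, Gaussian, Laplace and Matérn kernels.

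Given a kernel $K$ with Hilbert space $\mathcal F$ and a parameter $\lambda>0$, the *Chu–Keerthi algorithm* minimizes
$$\frac1m\sum_{i=1}^m\sum_{j=1}^{r-1}\big(1-y_i^j(f(x_i)-b^j)\big)_+ +\lambda\big(\|f\|^2+\tau\|b\|^2\big) \tag{1}$$
over $\mathcal F\times\mathbb R^{r-1}$. It returns a minimizer $(f_S,b_S)$ with ordered thresholds, which always exists [1, 2]. The original algorithm has $\tau=0$, and the version in [1] has $\tau=1$. Our results cover both.

We use the following standard consequence of Rademacher bounds [19].

**Fact 1.** *Let $K(x,x)\le1$ and $B\ge1$. With probability at least $1-\delta$ over a binary sample of size $m$, every classifier $f-b$ with $\|f\|\le B$, $b\in\mathbb R$ and margin at least $1/4$ on the whole sample has error $O\big((B+\sqrt{\log(1/\delta)})/\sqrt m\big)$.*

**Example 1 (Reduction to binary classification).** Train a linear hard-margin classifier for each cut, and predict one plus the number of positive answers. By Fact 1 with $B=1/\gamma$, this reaches error $\varepsilon$ on every $\gamma$-separable distribution, with constant confidence, from $C\gamma^{-2}\varepsilon^{-2}$ examples.

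## 3 Upper Bounds for Threshold and Regression-Based Algorithms

In this section we use the isotropic kernel $K_0(x,x')=2/(3-\langle x,x'\rangle)$, which is at most $1$ on $X$. Fix a $\gamma$-separable distribution, and put $\gamma'=\gamma/2$ and $z_j(x)=(\langle w_j,x\rangle-\beta_j)/2$. Then $|z_j|\le1$, and $y^jz_j\ge\gamma'$ almost surely.

**Lemma 1.** *For $D\ge1$ and $\gamma'\le\ell\le1$, let $P(z)=\int_0^z\cosh\big(D\sqrt{t(\ell-t)}\big)\,dt$. Then:*

1. *$|P|\le1$ on $[-1,0]$, $|P-P(\ell)|\le1$ on $[\ell,1]$, and $|P|\le e^{D\ell/2}$ on $[-1,1]$.*
2. *$P\ge\frac{\gamma'}8\exp\big(D\sqrt{\gamma'\ell}/3\big)-1$ on $[\gamma',1]$.*
3. *The functions $P(\pm z_j(\cdot))$ have $K_0$-norm at most $2e^{2D}$.*

*Proof.* The integrand is an entire function of $t$. It lies in $[1,e^{D\ell/2}]$ on $[0,\ell]$, and in $[-1,1]$ on the rest of the real line. This gives Part 1. On $[\gamma'/4,\gamma'/2]$ we have $t(\ell-t)\ge\gamma'\ell/9$, which gives Part 2.

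For Part 3, put $\tilde x=(x,1)/\sqrt2$. Then $K_0=\sum_n2^{-n-1}\langle\tilde x,\tilde x'\rangle^n$, and $z_j=\langle\tilde w,\tilde x\rangle$ with $\|\tilde w\|\le1$. Hence $\|z_j^n\|\le2^{(n+1)/2}$. The Taylor coefficients of the integrand are dominated by those of $\cosh(D\sqrt{t(1+t)})$. The norm is therefore at most
$$\sqrt2\int_0^{\sqrt2}\cosh\big(D\sqrt{t(1+t)}\big)\,dt\le2e^{2D}.\qquad\square$$

**Lemma 2.** *There are $f$ and ordered $b$ such that $y^j(f(x)-b^j)\ge1$ for all $j$ almost surely, and $\|f\|^2+\|b\|^2\le\exp(C\gamma^{-\alpha_r}\log(1/\gamma))$.*

*Proof.* Define $\theta\ge3$ by $\theta^{2^q}=9/\gamma'$. Put
$$\Lambda=2\log(64r/\gamma'^2),\qquad L_i=\Lambda\theta^{2^i-1}\quad(0\le i\le q),\qquad D=L_q=\Lambda(9/\gamma')^{\alpha_r}.$$
For $i\ge1$, let $P_i$ be the function of Lemma 1 with $\ell=L_i/D\in[\gamma',1]$. Let $t_0=0$ and $t_i=\gamma'e^{L_{i-1}}/16$. Since $\gamma'DL_i=9L_{i-1}^2$, Lemma 1 gives $2t_i-1\le P_i\le e^{L_i/2}$ on $[\gamma',1]$.

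Let $j_0=\lfloor r/2\rfloor$, so that there are at most $q$ cuts on either side of $j_0$. Define
$$f=\frac r{\gamma'}z_{j_0}+\sum_{i=1}^{r-1-j_0}P_i(z_{j_0+i})-\sum_{i=1}^{j_0-1}P_i(-z_{j_0-i}),\qquad b^{j_0\pm i}=\pm t_i .$$
Consider an example with $y=j_0+i$, where $i\ge1$. The linear term lies in $[r,r/\gamma']$. For $h<i$, the term $P_h(z_{j_0+h})$ lies in $[2t_h-1,e^{L_h/2}]$. All other terms lie in $[-1,1]$. Hence $f(x)\ge2t_{i-1}+2\ge b^{y-1}+1$. If $y<r$, the choice of $\Lambda$ also gives
$$f(x)\le\frac{2r}{\gamma'}e^{L_{i-1}/2}\le\frac{t_i}2\le b^y-1 .$$
The case $y\le j_0$ is symmetric. Finally, $\|f\|\le4re^{2D}$ and $|b^j|\le e^D$. $\square$

**Theorem 1 (Upper bounds).** *Let $\mathcal D$ be $\gamma$-separable. With probability at least $1-\delta$, each of the following algorithms, run with $K_0$ and $\lambda=1/(8mB^2)$, has error at most $C\big(B+\sqrt{\log(1/\delta)}\big)/\sqrt m$.*

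1. *The Chu–Keerthi algorithm, with $B=\exp(C\gamma^{-\alpha_r}\log(1/\gamma))$.*
2. *Support vector regression with loss $(|f(x)-y|-\frac18)_+$ followed by rounding, with $B=\exp(C\gamma^{-1}\log(1/\gamma))$.*

*Proof.* For Part 1, compare with the pair from Lemma 2. The minimum of (1) is at most $\lambda B^2=1/(8m)$. So $\|f_S\|\le B$, and all training margins are at least $7/8$. Apply Fact 1 to each cut.

For Part 2, take $\ell=\gamma'$ and $D=(3/\gamma')\log(128r/\gamma')$ in Lemma 1, so that $P(\gamma')\ge8r$. The function $1+\sum_jP(z_j)/P(\gamma')$ is within $1/8$ of $y$ almost surely, and has norm at most $2re^{2D}$. The same comparison shows that $\|f_S\|\le B$ and that all training residuals are at most $1/4$. Apply Fact 1 again. $\square$

## 4 Growth of Analytic Functions Across a Margin

For a measurable $E\subset(0,1]$, write $|E|_{\log}=\int_E d\rho/\rho$. Write $M_h(\rho)=\max_{|z|\le\rho}|h(z)|$. We use a classical estimate of Beurling [20].

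**Fact 2.** *Let $h$ be analytic near $\{|z|\le R\}$, and let $0<\rho\le R$ and $A>0$. Suppose that $\min_{|z|=t}|h(z)|\le A$ for all $t$ in a measurable set $G\subset[\rho,R]$. Then*
$$\log^+\frac{M_h(\rho)}A\le2\,e^{-|G|_{\log}/2}\,\log^+\frac{M_h(R)}A .$$

In the next two lemmas, $0<\nu<1$ and $E\subset[\nu,1]$ satisfies $|E|_{\log}\le\delta$. Points of $[\nu,1]\setminus E$ are called *good*. The set $E$ will contain the places where a learned rule errs.

**Lemma 3.** *Let $1\le L\le D$. Let $h$ be analytic near the closed unit disc, with $M_h(1)\le e^D$. Suppose that $|h(-\rho)|\le1$ and $|h(\rho)|\le e^L$ for all good $\rho$. Then*
$$\log M_h(\rho)\le8e^{2\delta}\sqrt{\rho DL}\qquad\text{for }\nu\le\rho\le L/D .$$

*Proof.* Put $\ell=L/D$, and let $p$ be the even or the odd part of $h$. Then $p(z)^2=Q(z^2)$ with $Q$ analytic, $M_Q(1)\le e^{2D}$, and $|Q(t^2)|\le e^{2L}$ for good $t$. The squares of the good points of $[\ell,1]$ have logarithmic measure at least $2(\log(1/\ell)-\delta)$. Fact 2 gives
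$$\log M_Q(\ell^2)\le2L+4e^\delta\ell D=2L+4e^\delta L .$$
Adding the two parts of $h$, we get $\log M_h(\ell)\le\log2+L+2e^\delta L\le4e^\delta L$.

Now apply Fact 2 to $h$ between the radii $\rho$ and $\ell$, with $A=1$, using the negative axis. This gives $\log M_h(\rho)\le2e^{\delta/2}\sqrt{\rho/\ell}\cdot4e^\delta L$, which implies the claim. $\square$

**Lemma 4.** *Suppose that $D=(10^{-5}\nu^{-1}e^{-5\delta})^{\alpha_r}\ge1$. Let $h_1,\dots,h_q$ be analytic near the closed unit disc, real on the real axis, and bounded by $e^D$ on the disc. Let $\frac12=t_0\le t_1\le\dots\le t_q\le\infty$. Suppose that for all $i$ and all good $\rho$,*
$$|h_i(-\rho)|\le1,\qquad t_{i-1}-\tfrac18\le h_i(\rho)\le t_i+\tfrac18 .$$
*Then $h_1(0)\ge1/4$.*

*Proof.* Define $\theta\ge1$ by $\theta^{2^q}=10^{-5}\nu^{-1}e^{-5\delta}$. Let $L_i=\theta^{2^i-1}$, so that $L_0=1$ and $L_q=D$. Put $\rho_0=\nu e^{\delta+1}$. Then $[\nu,\rho_0]$ contains a good point $\rho_1$, and $100\rho_0\le\theta^{-2^q}\le L_i/D$. Since $DL_i=\theta^{2^q}L_{i-1}^2$,
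$$8e^{2\delta}\sqrt{\rho_0DL_i}=8\sqrt{10^{-5}e}\;L_{i-1}\le L_{i-1}/20 . \tag{2}$$

We show by downward induction that $|h_i(\rho)|\le e^{L_i}$ for all good $\rho$. For $i=q$ this is a hypothesis. Suppose it holds for some $i\ge2$. Lemma 3 and (2) give $t_{i-1}-\frac18\le h_i(\rho_1)\le e^{L_{i-1}/20}$. Hence, for all good $\rho$,
$$0<h_{i-1}(\rho)\le e^{L_{i-1}/20}+\tfrac14\le e^{L_{i-1}},$$
which completes the induction.

For $i=1$, Lemma 3 and (2) give $M_{h_1}(100\rho_0)\le e^{1/2}<2$. By Schwarz's lemma, $|h_1(\rho_1)-h_1(0)|\le4/100$. Since $h_1(\rho_1)\ge3/8$, the claim follows. $\square$

## 5 Lower Bounds for All Kernel Machines

Set
$$n=\lceil8\gamma^{-5}\rceil,\qquad\mu=\gamma^2,\qquad\nu=8\sqrt r\,\gamma .$$
Fix a label $1<c<r$ and a nonempty set $Y\subset[r]\setminus\{c\}$. For $y>c$, let $v_y\in\mathbb R^{r-1}$ be the indicator vector of $\{c,\dots,y-1\}$. For $y<c$, let it be minus the indicator vector of $\{y,\dots,c-1\}$.

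The distribution $\mathcal D(c,Y)$ lives on the unit sphere of $\mathbb R\times\mathbb R^{r-1}\times\mathbb R^n$. Its points have the form
$$x=(s_0,\,s,\,\sigma\xi),\qquad\sigma=(1-s_0^2-\|s\|^2)^{1/2},$$
where $\xi$ is uniform on the sphere $S^{n-1}$ and independent of $(s_0,s)$. There are two kinds of points, each drawn with probability $1/2$.

- A *probe point* has $s_0=3/4$, $s=0$ and label $c$.
- A *path point* $x(y,z,\xi)$ has $s_0=1/4$ and $s=zv_y/(4\sqrt r)$. Here $y$ is uniform on $Y$, the sign of $z$ is uniform, and $\log|z|$ is uniform on $[\log\nu,0]$. The label is $c$ if $z<0$, and $y$ if $z>0$.

This distribution is $\gamma$-separable: let $w_j$ pick out the coordinate $s_j$, with $\beta_j=\gamma$ for $j\ge c$ and $\beta_j=-\gamma$ for $j<c$.

Call unit vectors $\xi_1,\dots,\xi_m$ *incoherent* if $|\langle\xi_i,\xi_l\rangle|\le\mu$ for all $i\ne l$. For a uniform $\xi$ and any unit vector $\xi'$,
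$$\mathbf P(|\langle\xi,\xi'\rangle|>\mu)\le2e^{-n\mu^2/2}\le2e^{-4/\gamma}. \tag{3}$$
For $1\le m\le e^{1/\gamma}$, put $k=\lceil3\log(2m)/\log(1/\gamma)\rceil$. Then
$$k\le1/\gamma,\qquad m(2\sqrt\gamma)^k\le1/2,\qquad\gamma^{-k}\le(2m)^3/\gamma . \tag{4}$$
We will also use the fact that a set of reals of measure greater than $k\Delta$ contains $k+1$ points at mutual distance at least $\Delta$. This follows by reducing the set modulo $\Delta$.

The next lemma replaces the norm bound on which margin arguments rely. It says that large high-order terms at different centres cannot cancel on most of the sphere.

**Lemma 5.** *Let $\xi_1,\dots,\xi_m$ be incoherent, with $m\le e^{1/\gamma}$. For each $i$, let $\phi_i$ be a power series that converges on $|t|<1$ and whose coefficients all have the same sign. Let $G(\xi)=G_0+\sum_i\phi_i(\langle\xi_i,\xi\rangle)$, with $G_0\in\mathbb R$. If $\mathbf P(|G(\xi)|>1)\le1/20$, then $|\phi_i^{(k)}(0)|\le\gamma^{-5k}$ for every $i$.*

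*Proof.* Put $H=\gamma^3/16$, $R=\gamma^{3/2}$ and $t_i(\xi)=\langle\xi_i,\xi\rangle$. The function $W_i(t)=|\phi_i^{(k)}(t)|$ is nondecreasing on $[0,1)$, and $|\phi_i^{(k)}(z)|\le W_i(|z|)$ for complex $z$. Suppose, for a contradiction, that
$$W_*:=\max_iW_i(0)>\gamma^{-5k}\ge2(8k/H)^k .$$

Let $\Omega$ be the set of $\xi$ with $|t_i(\xi)|\le\mu$ for all $i$. By (3), $\mathbf P(\Omega)\ge0.9$. For $\xi\in\Omega$, let $V_i(\xi)=W_i(|t_i(\xi)|+H/2)$, and let $i(\xi)$ be the smallest index maximizing $V_i(\xi)$. By the symmetry $\xi\mapsto-\xi$, the set $\Omega_+=\{\xi\in\Omega:t_{i(\xi)}(\xi)\ge0\}$ has probability at least $0.45$.

*Step 1: moving towards the dominant centre.* Fix $\xi\in\Omega_+$, and write $i=i(\xi)$ and $t=t_i(\xi)$. Decompose $\xi=t\xi_i+\sqrt{1-t^2}\,\zeta$, where $\zeta\perp\xi_i$ is a unit vector. Define
$$\xi^\pm(u)=(t+u)\xi_i\pm\sqrt{1-(t+u)^2}\;\zeta,\qquad\Psi(u)=\tfrac12\big(G(\xi^+(u))+G(\xi^-(u))\big).$$
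For $l\ne i$ we have $\sqrt{1-t^2}\,|\langle\xi_l,\zeta\rangle|\le|t_l(\xi)|+\mu^2$. Extend the inner product bilinearly to complex vectors. For complex $|u|\le2R$ we have $|t+u|\le3R$, and so
$$|\langle\xi_l,\xi^\pm(u)\rangle|\le3R\mu+\sqrt{\frac{1+9R^2}{1-\mu^2}}\,\big(|t_l(\xi)|+\mu^2\big)\le|t_l(\xi)|+\frac H2\le2\mu . \tag{5}$$
The middle inequality holds because the excess over $|t_l(\xi)|$ is $O(\gamma^{7/2})$.

*Step 2: the dominant centre controls $\Psi^{(k)}$.* For $l\ne i$, split $\phi_l$ into its Taylor polynomial of degree $k-1$ and a remainder. Averaging over the two signs removes all odd powers of the square root. So the Taylor polynomial contributes to $\Psi$ a polynomial in $u$ of degree less than $k$.

By (5), the remainder contributes at most $V_l(\xi)(2\mu)^k/k!$ in modulus on $|u|\le2R$. By Cauchy's estimate on discs of radius $R$, its $k$-th derivative on $[H/2,H]$ is at most
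$$V_l(\xi)(2\mu/R)^k\le V_i(\xi)(2\sqrt\gamma)^k .$$
The $i$-th term of $\Psi$ is $\phi_i(t+u)$, whose $k$-th derivative on $[H/2,H]$ has modulus at least $V_i(\xi)$. By (4),
$$|\Psi^{(k)}(u)|\ge V_i(\xi)/2\ge W_*/2\qquad\text{for }u\in[H/2,H].$$

Suppose that $\{u\in[H/2,H]:|\Psi(u)|\le1\}$ had measure greater than $H/4$. It would then contain $k+1$ points at mutual distance at least $H/(4k)$. The divided difference of $\Psi$ at these points would give some $u\in[H/2,H]$ with $|\Psi^{(k)}(u)|\le(8k/H)^k<W_*/2$, which is impossible.

So for at least half of all $u\in[H/2,H]$, one of the points $\xi^\pm(u)$ lies in $\mathcal B=\{|G|>1\}$. By Fubini's theorem, there are a fixed $u\in[H/2,H]$ and a fixed sign such that the map $T(\xi)=\xi^\pm(u)$ satisfies
$$\mathbf P\big(\xi\in\Omega_+,\ T(\xi)\in\mathcal B\big)\ge0.45/4 . \tag{6}$$

*Step 3: $T$ is injective and loses little measure.* Clearly $T$ is injective on each set $\{i(\xi)=i\}$. Suppose that $T(\xi)=T(\xi')$ with $i=i(\xi)\ne i(\xi')=l$. Applying (5) to $\xi'$ gives
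$$t_i(\xi)+u=t_i(T(\xi'))\le|t_i(\xi')|+H/2 .$$
Hence $V_i(\xi')\ge V_i(\xi)$, and by symmetry $V_l(\xi)\ge V_l(\xi')$. It follows that
$$V_i(\xi)\ge V_l(\xi)\ge V_l(\xi')\ge V_i(\xi')\ge V_i(\xi).$$
So both indices are maximizers at both points, contradicting the rule for breaking ties.

On $\{i(\xi)=i\}$, the map $T$ acts as $(t,\zeta)\mapsto(t+u,\pm\zeta)$. The coordinate $t$ has density proportional to $(1-t^2)^{(n-3)/2}$, and $\zeta$ is uniform and independent of $t$. Since $0\le t\le\mu$ and $u\le H$, the density changes by a factor of at least
$$\Big(1-\frac{2\mu H+H^2}{1-\mu^2}\Big)^{n/2}=e^{-1/2+o(1)}\ge\frac12 .$$
With (6), this gives $\mathbf P(\mathcal B)\ge0.45/8>1/20$, a contradiction. $\square$

**Lemma 6.** *Let $x_i=(s_{0,i},s_i,\sigma_i\xi_i)$, for $1\le i\le m\le e^{1/\gamma}$, be probe or path points with incoherent $\xi_i$. Let $f$ be a kernel machine with these centres. Suppose that $b^{c-1}=-\frac12$ and $b^c=\frac12$, and that $g_{f,b}$ has error at most $\varepsilon\le1/(90r)$ on $\mathcal D(c,Y)$.*

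*Then there are a set $E\subset[\nu,1]$ with $|E|_{\log}\le9r\varepsilon\log(1/\nu)$ and functions $F_y$, $y\in Y$, with the following properties.*

1. *Each $F_y$ is analytic near the closed unit disc and real on the real axis, and $F_y(0)$ does not depend on $y$.*
2. *For $\rho\in[\nu,1]\setminus E$, we have $|F_y(-\rho)|\le\frac12$ and $b^{y-1}\le F_y(\rho)\le b^y$.*
3. *$|F_y|\le(2m/\gamma)^{28}$ on the unit disc.*

*Proof.* Put $A_i=\frac34s_{0,i}$ and $\sigma_*=\sqrt7/4$. On probe points, $f$ has the form required by Lemma 5, with $\phi_i(t)=a_i\kappa_i(A_i+\sigma_i\sigma_*t)$. Note that $A_i+\sigma_i\sigma_*\le1$ and $\sigma_i\sigma_*\ge1/4$. At most a fraction $2\varepsilon<1/20$ of the probe points are mislabelled, so Lemma 5 gives
$$|a_i|\,\kappa_i^{(k)}(A_i)\le4^k\gamma^{-5k}\le\gamma^{-6k}. \tag{7}$$

For $\xi\in S^{n-1}$, let $E(\xi)$ be the set of $\rho\in[\nu,1]$ for which some point $x(y,\pm\rho,\pm\xi)$ with $y\in Y$ is mislabelled. There are $4|Y|$ such points, so the mean of $|E(\xi)|_{\log}$ is at most $8r\varepsilon\log(1/\nu)$. The set $\Omega$ from Lemma 5 has probability at least $0.9$. We can therefore fix $\xi\in\Omega$ such that $E=E(\xi)$ has the stated measure. Define
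$$F_y(z)=\tfrac12\big(f(x(y,z,\xi))+f(x(y,z,-\xi))\big).$$
For complex $|z|\le1$,
$$|\langle x_i,x(y,z,\pm\xi)\rangle|\le\frac{s_{0,i}}4+\frac1{16}+\mu<A_i .$$
So Part 1 holds. Part 2 holds because each label corresponds to an interval of scores.

For Part 3, split each $\kappa_i$ into its Taylor polynomial of degree $k-1$ and a remainder. On $|t|\le A_i$ the remainder is at most $\kappa_i^{(k)}(A_i)$ in modulus. By (7), the remainders contribute at most $m\gamma^{-6k}$ to $F_y$ on the disc. Because of the averaging over $\pm\xi$, the rest of $F_y$ is a polynomial $Q$ in $z$ of degree less than $k$.

By Part 2, $|Q(-\rho)|\le2m\gamma^{-6k}$ on $[\nu,1]\setminus E$. This set has logarithmic measure at least $1$, and hence Lebesgue measure at least $\nu$. It therefore contains $k$ points at mutual distance at least $\nu/k$. Lagrange interpolation at their negatives gives, on the disc,
$$|Q|\le(2k/\nu)^k\cdot2m\gamma^{-6k}\le2m\gamma^{-8k}.$$
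Thus $|F_y|\le m\gamma^{-9k}$, and (4) gives Part 3. $\square$

We can now prove the main result.

**Theorem 2 (Lower bound for all kernel machines).** *There is a $\gamma$-separable distribution $\mathcal D$ on the unit sphere of $\mathbb R^d$, with $d=O(\gamma^{-5})$, for which the following holds. Draw a sample of any fixed size at most $e^{1/\gamma}$. Then, with probability at least $1-e^{-1/\gamma}$, for every $0<\varepsilon\le1/(90r)$, every kernel machine $f$ whose centres are*
$$m\le\exp\big(\gamma^{-\alpha_r(1-45r\varepsilon)}/C\big)$$
*of the sample points, and every ordered threshold vector $b$, we have $L_{\mathcal D}(g_{f,b})>\varepsilon$.*

*Proof.* Take $c=q+1$, $Y=\{c\pm1,\dots,c\pm q\}$ and $\mathcal D=\mathcal D(c,Y)$. By (3) and a union bound, the vectors $\xi_i$ of the whole sample are incoherent with the stated probability. Suppose that on this event some $(f,b)$ has error at most $\varepsilon$.

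Then $b^{c-1}<b^c$, since otherwise the label $c$ is never predicted. After an increasing affine change of $f$ and $b$, we may assume that these two thresholds are $-\frac12$ and $\frac12$. Apply Lemma 6, and put $\delta=9r\varepsilon\log(1/\nu)$. The quantity $D$ in Lemma 4 is then
$$D=\big(10^{-5}\nu^{-(1-45r\varepsilon)}\big)^{\alpha_r}.$$
Since $\alpha_r(1-45r\varepsilon)\ge1/4$, the bound on $m$ with $C$ large enough gives $(2m/\gamma)^{28}\le e^D$.

Lemma 4 with $h_i=F_{c+i}$ and $t_i=b^{c+i}$ gives $F_{c+1}(0)\ge1/4$. Lemma 4 with $h_i=-F_{c-i}$ and $t_i=-b^{c-1-i}$ gives $F_{c-1}(0)\le-1/4$. But these two values are equal. $\square$

**Theorem 3 (Lower bound for rounding).** *Let $r\ge5$. If $b$ is restricted to rounding, then Theorem 2 holds with $\alpha_r$ replaced by $1$, for a distribution that is $\gamma$-separable by parallel hyperplanes.*

*Proof.* Take $\mathcal D(2,\{4\})$. It is $\gamma$-separable with every $w_j$ picking out $s_2$, and with $\beta_1=-1$, $\beta_2=\beta_3=\gamma$ and $\beta_j=1$ for $j\ge4$.

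Suppose that the error is at most $\varepsilon$. Subtract $2$ from $f$ and $b$, and apply Lemma 6. For good $\rho$ we get $|F_4(-\rho)|\le\frac12$ and $\frac32\le F_4(\rho)\le\frac52$. Let $\delta$ be as before and $D=10^{-5}\nu^{-1}e^{-5\delta}$, so that again $(2m/\gamma)^{28}\le e^D$. Lemma 3 with $L=1$ gives $|F_4|\le e^{1/20}<\frac32$ on $[\nu,\nu e^{\delta+1}]$. This interval contains a good point, a contradiction. $\square$

**Example 2 (Five-star ratings).** Let $r=5$. With an isotropic kernel, each algorithm in [2–5] returns a kernel machine centred at its training points. So does gradient descent in the kernel's Hilbert space, started at zero. Theorem 2 applies to all of them. It continues to apply if the bandwidth is tuned on the data, or if the thresholds are refitted afterwards as in [8].

For small constant $\varepsilon$, Theorems 1–3 and Example 1 give the following worst-case sample sizes. The exponents of $\gamma$ in the last two rows are accurate to within $O(\varepsilon)+o(1)$.

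| Approach | Sample size |
|---|---|
| One linear classifier per cut | $O(\gamma^{-2})$ |
| Kernel machine with learned thresholds | $\exp(\gamma^{-3/4})$ |
| Kernel machine with rounding | $\exp(\gamma^{-1})$ |

## 6 Lower Bound for Chu & Keerthi's Algorithm with Any Kernel

We now show that a specially designed kernel does not improve the exponent of the Chu–Keerthi algorithm. The first step finds a part of the instance space on which the kernel has a simple form. The argument is related to the classical fact that spreadable sequences are exchangeable.

We use the product Ramsey theorem [21]. It states that if the tuples $(T_e)_{e\in I}$ of subsets $T_e\subset[N']$ of prescribed sizes are finitely coloured, and $N'$ is large enough, then there are sets $H_e$ of any prescribed size such that all tuples with $T_e\subset H_e$ have the same colour.

For words $u,u'\in\mathbb N^I$, let $\mathrm{ag}(u,u')=\{e\in I:u_e=u'_e\}$.

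**Lemma 7.** *Let $I$ be finite, and let $K$ be a kernel on $\mathbb N^I$ with $K(u,u)\le1$. There are numbers $\omega_T\ge0$, for $T\subseteq I$, with sum at most $1$ and with the following property. For all $N$ and $\eta>0$, there are $N$-element sets $H_e\subset\mathbb N$ such that*
$$\Big|K(u,u')-\sum_{T\subseteq\mathrm{ag}(u,u')}\omega_T\Big|\le\eta\qquad\text{for all }u,u'\in\prod_eH_e .$$

*Proof.* The *pattern* of $(u,u')$ records in each coordinate whether $u_e<u'_e$, $u_e=u'_e$ or $u_e>u'_e$. Given its pattern, a pair is determined by the sets $\{u_e,u'_e\}$. Apply the product Ramsey theorem once for each pattern, colouring by the value of $K$ to within $\eta$. Then pass to a convergent subsequence as $N\to\infty$ and $\eta\to0$.

This yields a function $K^*$ that depends only on the pattern, and that approximates $K$ arbitrarily well on suitable products of any size. Its finite principal submatrices are limits of those of $K$. So $K^*$ is a kernel on $\mathbb N^I$, with some feature map $\Phi$.

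Fix $u$, $u'$ and $e$. Let $v_t$ be the image under $\Phi$ of $u$ with coordinate $e$ set to $t$, and define $v'_t$ from $u'$ in the same way. The $v_t$ have equal norms and equal pairwise inner products, so their Cesàro means converge in norm to some $\bar v$. Define $\bar v'$ likewise.

For every $t$, $\langle\bar v,v'_t\rangle$ is the value of $K^*$ with $>$ in coordinate $e$, and $\langle v_t,\bar v'\rangle$ is its value with $<$. Averaging over $t$ shows that both equal $\langle\bar v,\bar v'\rangle$. Hence $K^*$ depends only on $\mathrm{ag}(u,u')$.

By Möbius inversion, $K^*=\sum_{T\subseteq\mathrm{ag}}\omega_T$, with $\sum_T\omega_T=K^*(u,u)\le1$. Consider the tensor product that has the factor $(1,-1,0,\dots,0)/\sqrt2$ in the coordinates of $T$, and $(1,\dots,1)/N$ in the others. The quadratic form of $K^*$ on $[N]^I$ at this vector is $\sum_{T'\supseteq T}\omega_{T'}N^{-|T'\setminus T|}\ge0$. Letting $N\to\infty$ gives $\omega_T\ge0$. $\square$

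A *type* with label $y$ is a vector $p\in[0,\frac12]^{r-1}$ with $y^j(p_j-\frac14)\ge2\sqrt r\,\gamma$ for all $j$. The proof of the next lemma produces an extra diagonal term in the Gram matrix, as in El Karoui's analysis of kernel matrices in high dimension [22].

**Lemma 8.** *Let $K$ be a kernel on $X$ with $K(x,x)\le1$. Let $\pi$ be a distribution on types, and let $m\ge1$ and $0<\eta<1$. There is a distribution of pairs $(p,x)$, with $p\sim\pi$, such that $x$ labelled by the label of $p$ is $\gamma$-separable, and such that the following holds. With probability at least $1-\eta$ over $m$ independent draws, there is $\Delta\in[0,1]$ for which:*

1. *Every $f=\sum_ia_iK(x_i,\cdot)$ has a real polynomial $F$ with $\mathbf P(|f(x)-F(p)|>\eta\|f\|)\le\eta$, and with $|F(z)-F(0)|\le\sqrt{2m\Delta}\,\|f\|$ on the complex unit polydisc.*
2. *If $\Delta>0$, every $t\in\mathbb R^m$ is interpolated at the $x_i$ by a function of squared norm at most $2\|t\|^2/\Delta$.*

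*Proof.* Put $\eta_1=\eta^2/(12m)$. We choose large integers $h$, $n$ and $N$, in that order. Let $I=[r-1]\times[n]$, and call $\{j\}\times[n]$ block $j$. Using orthonormal vectors $\mathbf e_{e,t}$, map each word $u\in\mathbb N^I$ to $x(u)=|I|^{-1/2}\sum_e\mathbf e_{e,u_e}$.

Apply Lemma 7 with precision $\eta_1/2$, and fix a word $u^*\in\prod_eH_e$. Let $U$ be the set of $e$ with $\sum_{T\ni e,\,|T|\le h}\omega_T>h^{-3}$. Then $|U|\le h^4$.

Given $p$, form a set $A\subseteq I\setminus U$ by including each element of block $j$ outside $U$ independently with probability $p_j$. Put $u_e=u^*_e$ for $e\in A$. For all other $e$, draw $u_e$ uniformly from $H_e\setminus\{u^*_e\}$. Let $x=x(u)$.

Let $w_j=n^{-1/2}\sum_{e\in\text{block }j}\mathbf e_{e,u^*_e}$ and $\beta_j=1/(4\sqrt{r-1})$. Then $\sqrt{r-1}\,\langle w_j,x\rangle$ is the fraction of block $j$ that lies in $A$. So all margins are at least $\gamma$ with probability tending to $1$ as $n\to\infty$, uniformly in $p$. Given $p$, we condition on this event. For large $n$, this changes the probabilities below by arbitrarily little.

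Define
$$\Delta=\sum_{T\ne\emptyset}\omega_T,\qquad\kappa(p,p')=\sum_{\emptyset\ne T\subseteq I\setminus U}\omega_T\prod_{(j,l)\in T}p_jp'_j .$$
For two independent draws, $\mathrm{ag}(u,u')=A\cap A'$ except with probability $|I|/(N-1)$. Given $p$ and $p'$, the sum $\sum_{\emptyset\ne T\subseteq A\cap A'}\omega_T$ has mean $\kappa(p,p')$. Its terms with $|T|>h$ have total mean at most $4^{-h}$. The remaining terms have total variance at most $h^{-2}$. Indeed, only intersecting sets are correlated, and the sets of size at most $h$ that meet a given $T$ have total weight at most $h\cdot h^{-3}$. Hence
$$|K(x,x')-\omega_\emptyset-\kappa(p,p')|\le\eta_1 \tag{8}$$
except with arbitrarily small probability. Also, $|K(x,x)-\omega_\emptyset-\Delta|\le\eta_1$ always. By Markov's inequality, with probability at least $1-\eta$, (8) holds for all pairs in the sample, and it holds between a fresh point and the whole sample except with probability $\eta$.

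Suppose first that $\Delta\ge4m\eta_1$. The kernel $\kappa$ is positive semidefinite, and $\kappa(p,p)\le\Delta/4$. So the Gram matrix has smallest eigenvalue at least $3\Delta/4-m\eta_1\ge\Delta/2$. This gives Part 2, and also $\|a\|_1\le\sqrt{2m/\Delta}\,\|f\|$. Part 1 follows with $F(z)=\sum_ia_i(\omega_\emptyset+\kappa(p_i,z))$, since $|\kappa(p_i,z)|\le\Delta$ on the polydisc and $\eta_1\|a\|_1\le\eta\|f\|$.

If $\Delta<4m\eta_1$, then (8) gives $\|K(x,\cdot)-K(x_1,\cdot)\|^2\le2\Delta+4\eta_1\le\eta^2$. The lemma then holds with the constant $F=f(x_1)$ and with $\Delta$ replaced by $0$. $\square$

**Theorem 4 (Lower bound for arbitrary kernels).** *Let $K$ be any kernel on $X$ with $K(x,x)\le1$. Let $\lambda>0$, $\tau\in\{0,1\}$, $0<\varepsilon\le1/(960r)$, and*
$$m\le\exp\big(\gamma^{-\alpha_r(1-480r\varepsilon)}/C\big).$$
*There is a $\gamma$-separable distribution on which the Chu–Keerthi algorithm with $m$ examples has error greater than $\varepsilon$, with probability at least $3/4$.*

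*Proof.* Take $c$, $Y$ and $v_y$ as in Theorem 2, and now let $\nu=32\sqrt r\,\gamma$. Let $p^0_j=\frac14+\frac\nu{16}$ for $j<c$ and $p^0_j=\frac14-\frac\nu{16}$ for $j\ge c$. Put $p_y(z)=p^0+zv_y/8$. This is a type with label $c$ for $z\in[-1,0]$, and a type with label $y$ for $z\in[\nu,1]$.

Let $\pi$ give mass $23/24$ to $p^0$, and spread the rest over the points $p_y(z)$, with $(y,z)$ distributed as in Section 5. Apply Lemma 8 with
$$\eta\le\varepsilon,\qquad\frac{\eta r}{2\lambda}\le\frac18\min\Big(2,\frac1{4\lambda}\Big).$$
Labels other than $c$ have probability $1/48$. So with probability at least $3/4$, the conclusions of Lemma 8 hold and at most $1/6$ of the training labels differ from $c$. Assume both, and write $(f,b)$ for the output. By the representer theorem, $f$ has the form required in Lemma 8.

We first show that the gap $\Gamma=b^c-b^{c-1}$ is at least $\min(2,1/(4\lambda))$. Suppose that $\Gamma<2$. Raise $b^c$ and lower $b^{c-1}$ at unit speed. An example with label $c$ has one of these two margins below $1$, so its loss has derivative at most $-1$. Any other loss has derivative at most $2$. Optimality gives $0\le-\frac56+\frac26+2\lambda\tau\Gamma$, and so $\Gamma\ge1/(4\lambda)$.

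Next we bound $f$ in two ways. Optimality in $f$ gives $\|f\|\le r/(2\lambda)$. If $\Delta>0$, an interpolant of the values $2y_i$, with thresholds $2j+1$, has zero loss. Comparing with it in (1) gives $\Delta\|f\|^2\le8r^2m+4r^3$. Use the first bound when $\Gamma<2$, and the second when $\Gamma\ge2$. In both cases the polynomial $F$ of Lemma 8 satisfies $|F(z)-F(0)|\le3r^2m\Gamma$ on the polydisc. Also, $\eta\|f\|\le\Gamma/8$.

Call a type with label $y$ *bad* if $F(p)$ is more than $\Gamma/8$ away from $[b^{y-1},b^y]$. Suppose that the error is at most $\varepsilon$. Then the bad types have mass at most $2\varepsilon$, and in particular $p^0$ is not bad. The set $E$ of $\rho\in[\nu,1]$ for which some $p_y(\pm\rho)$ is bad has $|E|_{\log}\le\delta:=96r\varepsilon\log(1/\nu)$.

Apply to $F$ and $b$ the affine map that sends $b^{c-1},b^c$ to $-\frac12,\frac12$. The functions $F_y(z)=F(p_y(z))$ then agree at $0$, and are bounded by $7r^2m$ on the unit disc. The bound on $m$ gives $7r^2m\le e^D$, for $D$ as in Lemma 4. That lemma yields $F_{c+1}(0)\ge\frac14$ and $F_{c-1}(0)\le-\frac14$, a contradiction. $\square$

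## 7 Conclusion

For a fixed number of labels, we have found the exponent of the worst-case sample complexity of a thresholded kernel score on $\gamma$-separable data. Let $m(\gamma,\varepsilon)$ be the least sample size that guarantees error at most $\varepsilon$ with probability $1/2$. As $\gamma\to0$, the ratio $\log\log m(\gamma,\varepsilon)/\log(1/\gamma)$ lies asymptotically between $\alpha_r(1-C\varepsilon)$ and $\alpha_r$. This holds for the best learner that outputs a kernel machine centred at its training points. It also holds for the Chu–Keerthi algorithm with the best kernel bounded by 1 and the best regularization parameter.

Several questions remain. At error $\varepsilon$ of order $1/\log(1/\gamma)$, our bounds on $\log m$ still differ by a factor of order $\log(1/\gamma)$. We have not treated a number of labels that grows with $1/\gamma$, nor arbitrary coefficients combined with kernels that are not isotropic. The lower bounds also do not apply to scores built on learned features: once the hyperplanes are known, Lemma 2 writes down a correct single score. It would be interesting to know whether gradient training of a network with one output and learned thresholds finds such a score from polynomially many examples.
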